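\documentclass[10pt, conference]{IEEEtran}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\Prob}[1]{\mathbf{Pr}\{#1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Polynomial--Time Approximation of Probabilistic Guarantees for Reservation Based Soft Real--Time Tasks with Hidden Markov Computation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing the steady state probability $\psi$ of a deadline miss in the standard model of a periodic task served by a resource reservation. Computation times take finitely many integer values and are either i.i.d.\ or driven by a finite irreducible hidden Markov chain. The reservation supplies more than their mean. We give a deterministic algorithm that returns a bound between $\psi$ and $(1+\eps)\psi+\delta$, in time polynomial in $1/\eps$, $\log(1/\delta)$ and the number of bits of the input. The deadline is arbitrary and the load may be arbitrarily close to one. The algorithm rests on a re--sampling theorem: the step distribution of an $n$--step random walk can be replaced by one with $O(\eps^{-2}\log^5(n/\eps\delta))$ atoms, while every monotone event of the path keeps its probability up to a factor $e^{\eps}$ and an additive $\delta$. We also prove that the exact test of a probabilistic deadline is \#P--hard, even for i.i.d.\ computation times and a deadline equal to the period. The approximation extends to budget selection and to ruin probabilities of finite Markov chains with binary integer weights.
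\end{abstract}

\section{Introduction}

A video player or a control loop can tolerate an occasional late job. Its timing requirement is naturally written as a \emph{probabilistic deadline} $(D,p)$: in the long run, at most a fraction $p$ of the jobs may take longer than $D$. Resource reservations~\cite{cbs} suit such requirements, because each task receives its own budget and can be analysed alone. The designer is then left with one question. Given the law of the computation times and a budget, what is the probability $\psi$ of a miss?

Palopoli, Fontanelli, Abeni and Villalba Fr\'ias~\cite{source} gave two answers for i.i.d.\ computation times. The first is numeric and solves a Quasi--Birth--Death Process (QBDP). The order of its matrices grows with the number of clock ticks spanned by the computation time, which can be exponential in the length of the input. Rounding times up to a granularity $\Delta$ shrinks the matrices, but introduces an error that is not known in advance. The second answer is a closed form bound, which is safe but can be far from $\psi$. Those authors ask for tests that are sufficient and, if possible, necessary. They leave correlated computation times for future work.

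We determine how close to necessary a polynomial--time test can be. We allow the computation times to depend on a finite irreducible hidden Markov chain, whose size is part of the input, and we assume that the reservation supplies more than the mean demand. Our main result (Theorem~\ref{th:main}) is a deterministic algorithm that computes $\hat\psi$ with
\begin{equation}
\psi\le\hat\psi\le(1+\eps)\psi+\delta
\label{eq:goal}
\end{equation}
in time polynomial in $1/\eps$, $\log(1/\delta)$ and the number of bits of the input. It gives a sufficient test that accepts every task with $\psi\le(1-\eps)p$, with no increase of the budget or of the deadline. Removing the factor $1-\eps$ makes the test \#P--hard, already in the setting of~\cite{source} (Theorem~\ref{th:hard}).

The difficulty is that a nearly saturated reservation remembers exponentially many past jobs, so that a small error per job can accumulate. We use two tools. The first is an exact transformation that halves the length of this history and leaves the backlog unchanged. It enlarges the supports of the distributions involved. The second shrinks them again: we prove that a mean--preserving re--sampling with polylogarithmically many atoms is accurate for all monotone events of a random walk at once (Theorem~\ref{th:resample}). The results concern complexity. The polynomial is large, and we report no experiments.

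Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the problem. Section~\ref{sec:model} expresses the backlog as the maximum of a walk and introduces the re--sampling. Section~\ref{sec:bound} contains the algorithm and its analysis, and Section~\ref{sec:limits} the hardness result. Section~\ref{sec:appl} treats budget selection, fixed priority task sets and ruin probabilities. Section~\ref{sec:concl} lists open questions.

\section{Related Work}
\label{sec:related}

The queueing model of a reservation is due to Abeni and Buttazzo~\cite{abeni01}, and the steady state analysis of periodic tasks under priority scheduling to D\'iaz et al.~\cite{diaz02}. Villalba Fr\'ias et al.~\cite{frias17} extended the QBDP approach of~\cite{source} to Markov computation times, and Chen et al.~\cite{chen24} built finite chains for tasks whose late jobs are eventually dismissed. All these methods have a state for each value of the backlog. Other methods avoid this cost but do not guarantee a relative error. They include the safe bounds of Friebe et al.~\cite{friebe24} for Markov tasks, the heavy traffic approximation of Zagalo et al.~\cite{zagalo}, and moment bounds for the maximum of a random walk~\cite{kugler}.

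Re--sampling is the usual way to shorten the computation~\cite{refaat,maxim,markovic}. Following~\cite{diaz04}, these schemes stay safe by moving probability to larger values. Remark~\ref{rem:dominance} shows that no scheme of this kind can use few atoms near saturation. We split the mass of an interval between its endpoints so as to keep the mean. This operation is known as local moment matching~\cite{gerber} or dual quantization~\cite{pages}. Our contribution is the choice of intervals and an error bound for whole paths with only polylogarithmic dependence on their length.

Cyclic and logarithmic reduction~\cite{bini,latouche} solve a QBDP by repeatedly eliminating half of its levels, and our halving step follows the same doubling principle. Coarsening a path while keeping its extrema is also the idea behind the renormalisation of Sinai's walk~\cite{sinai}.

The closest complexity result is by Stewart, Etessami and Yannakakis~\cite{sey}. They approximate the termination probabilities of a QBDP, or probabilistic one--counter automaton, in polynomial time. Their counter moves by at most one per step, so a binary increment must first be expanded into exponentially many states. For binary values, Li and Shi~\cite{lishi}, building on knapsack counting~\cite{gopalan}, approximate the distribution function of a sum of $n$ independent variables in time polynomial in $n$. We need the maximum of the partial sums, with dependent steps of both signs and exponentially large $n$. Haase and Kiefer~\cite{haase} proved that exact threshold questions are PP--hard for Markov chains with nonnegative binary costs. Our hardness result needs no modes at all. To our knowledge, no polynomial--time algorithm achieving~\eqref{eq:goal} was known, even in the i.i.d.\ case.

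\section{Problem Description}
\label{sec:problem}

\subsection{Task Model}

A task releases a job every $T$ time units. Job $k$ has a hidden \emph{mode} $Z_k$. The modes form a finite irreducible Markov chain with transition matrix $P$, started from its stationary law $\pi$. Given the modes, the computation times $c_k$ are independent, and $c_k$ has probability mass function $U_{Z_k}$. Each $U_z$ is carried by finitely many positive integers. A single mode gives the i.i.d.\ model of~\cite{source}.

Each $U_z$ is given as a list of values and probabilities. All times are integers written in binary, and all probabilities are fractions of such integers. We write $L$ for the length of the input.

\subsection{The scheduling algorithm}

A Constant Bandwidth Server~\cite{cbs} grants the task a budget $Q^s$ in each server period $T^s$. As in~\cite{source}, $T=NT^s$ for an integer $N$, late jobs are not aborted, and the servers sharing the processor satisfy
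\begin{equation}
\textstyle\sum_i Q_i^s/T_i^s\le1 .
\label{eq:band}
\end{equation}
The response time of job $k$ is then at most $\lceil v_k/Q^s\rceil T^s$~\cite{abeni01,source}, where $v_0=c_0$ and
\begin{equation}
v_{k+1}=\max\{0,v_k-B_{Z_k}\}+c_{k+1},
\label{eq:lindley}
\end{equation}
with $B_z=NQ^s$ for all $z$. We analyse~\eqref{eq:lindley} for arbitrary integers $B_z\ge0$, under the \emph{stability condition}
\begin{equation}
d=\sum_z\pi_z\Big(B_z-\sum_c c\,U_z(c)\Big)>0 .
\label{eq:stable}
\end{equation}
The backlog $v_k$ then converges in law to a finite variable $v$ (see Section~\ref{sec:aswalk}). The miss probability of the model is
\[
\psi=\Prob{\lceil v/Q^s\rceil T^s>D}=\Prob{v>\lfloor D/T^s\rfloor Q^s}.
\]
For one mode and $D=T$, $1-\psi$ is the quantity $\tilde\pi^{(0)}$ of~\cite{source}. All our accuracy statements about reservations refer to this model.

\subsection{Problem Statement}

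\begin{problem}
Given a task, a reservation satisfying~\eqref{eq:stable}, a deadline $D$ and tolerances $\eps,\delta$, compute $\hat\psi$ satisfying~\eqref{eq:goal} in time polynomial in $L$, $1/\eps$ and $\log(1/\delta)$.
\end{problem}

Time is counted in bit operations. Note that the computation times, $D$, $1/d$ and the mixing time of $P$ may all be exponential in $L$. Without loss of generality, $1/\eps$ and $1/\delta$ are always integers greater than one.

\section{Stochastic Model}
\label{sec:model}

We first define the objects on which the algorithm works. We then represent the backlog by one of them, and describe the approximation that will keep them small.

\subsection{Background on walks}

We measure errors as in differential privacy~\cite{dwork}.

\begin{definition}
Two probabilities $a,a'$ are \emph{$(\eps,\delta)$--close} if $a\le e^\eps a'+\delta$ and $a'\le e^\eps a+\delta$. Two real random variables are $(\eps,\delta)$--close if, for every $x$, they give $(\eps,\delta)$--close probabilities to $(x,\infty)$, and also to $(-\infty,x]$.
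\end{definition}

Closeness is preserved by averaging. Variables that differ with probability at most $\delta$ are $(0,\delta)$--close. If consecutive terms of a finite sequence are $(\eps_i,\delta_i)$--close and $\sum_i\eps_i\le1$, its two ends are
\begin{equation}
\textstyle\big(\sum_i\eps_i,\;3\sum_i\delta_i\big)\text{--close}.
\label{eq:chain}
\end{equation}

A \emph{measure} will be a nonnegative function on $\mathbb Z$ with finite support. The product of measures is their convolution, and $|\mu|$ is the total mass of $\mu$. We write $\mu_+$ for the restriction of $\mu$ to $x>0$, and $\mu_-$ for its restriction to $x\le0$. For vectors and matrices of measures, masses and restrictions are taken entrywise.

\begin{definition}
Let $\alpha$ be a row vector of measures, $F$ a square matrix of measures and $\beta$ a nonnegative column vector, all indexed by a finite set of states. A \emph{path} of length $\ell\ge0$ consists of states $z_0,\dots,z_\ell$, an offset $x_0$ and steps $x_1,\dots,x_\ell$. Its weight is
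\[
\alpha_{z_0}(x_0)F_{z_0z_1}(x_1)\cdots F_{z_{\ell-1}z_\ell}(x_\ell)\,\beta_{z_\ell}.
\]
The triple $(\alpha,F,\beta)$ is a \emph{walk} if the weights of all paths sum to one. Its \emph{maximum} is the random variable
\[
M=\max_{0\le j\le\ell}(x_0+\dots+x_j).
\]
The walk is \emph{stochastic} if $\sum_z|\alpha_z|=1$ and $\beta_z+\sum_{z'}|F_{zz'}|=1$ for every $z$.
\end{definition}

A stochastic walk is a Markov chain with integer labels on its transitions, which stops in state $z$ with probability $\beta_z$.

\begin{lemma}
\label{lem:norm}
A walk with rational weights can be made stochastic in polynomial time, without changing the law of its path or adding states.
\end{lemma}

\begin{IEEEproof}
Delete the states that lie on no path of positive weight. For any two remaining states $z,z'$, fix a prefix of positive weight ending in $z$ and a suffix of positive weight starting in $z'$. Inserting between them all segments from $z$ to $z'$ gives distinct paths, of total weight at most one. Hence $\sum_j|F|^j$ converges, and $g=(I-|F|)^{-1}\beta$ is positive. Replace the entries by $\alpha_zg_z$, $F_{zz'}g_{z'}/g_z$ and $\beta_z/g_z$. Path weights are unchanged. The result is stochastic because $|\alpha|g=1$ and $g=\beta+|F|g$.
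\end{IEEEproof}

\subsection{A resource reservation as a walk}
\label{sec:aswalk}

We use the time reversal of Loynes~\cite{loynes}. Unfolding~\eqref{eq:lindley} gives
\begin{equation}
v_k=\max_{0\le j\le k}\Big\{c_k+\sum_{i=1}^j(c_{k-i}-B_{Z_{k-i}})\Big\}.
\label{eq:unfold}
\end{equation}
Let $z_0,z_1,\dots$ be the stationary chain with matrix $\hat P_{zz'}=\pi_{z'}P_{z'z}/\pi_z$. Given this chain, draw independently $x_0$ from $U_{z_0}$ and, for $j\ge1$, $x_j+B_{z_j}$ from $U_{z_j}$. By~\eqref{eq:unfold}, $v_k$ converges in law to
\[
v=\sup_{j\ge0}(x_0+\dots+x_j).
\]

\begin{lemma}
\label{lem:kill}
Under~\eqref{eq:stable}, one can construct in time polynomial in $L$ and $\log(1/\delta)$ a walk with rational weights whose maximum is $(0,\delta)$--close to $v$. The same holds for the law of $v$ given $z_0$.
\end{lemma}

\begin{IEEEproof}
Let $\bar x(z)=\E\{x_1\mid z_0=z\}$. Its stationary mean is $-d$, so the linear system $g(z)=\bar x(z)+d+(\hat Pg)(z)$ has a rational solution of polynomial bit length. As in~\cite{bkk},
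\begin{equation}
Y_j=\sum_{i=1}^j(x_i+d)+g(z_j)-g(z_0)
\label{eq:mart}
\end{equation}
is a martingale. Its increments are bounded by $\Gamma=1+x_{\max}+|d|+2\max_z|g(z)|$, where $x_{\max}$ is the largest absolute value of a step.

If $j\ge2\Gamma/d$ and $x_1+\dots+x_j>0$, then $Y_j\ge jd/2$. By Azuma's inequality this has probability at most $e^{-aj}$, where $a=d^2/(8\Gamma^2)$. Put $n_0=\lceil2/(a^2\delta)\rceil\ge2\Gamma/d$. Then
\[
\sum_{j>n_0}e^{-aj}\le\frac{e^{-an_0}}{a}\le\frac1{a^2n_0}\le\frac\delta2 .
\]
So the supremum is attained by time $n_0$, except with probability $\delta/2$. Now stop before each step with probability $\kappa=\delta/(2n_0)$. That is, set $\alpha_z=\pi_zU_z$, $\beta_z=\kappa$ and
\[
F_{zz'}(x)=(1-\kappa)\hat P_{zz'}U_{z'}(x+B_{z'}).
\]
This walk makes fewer than $n_0$ steps with probability at most $\delta/2$, so $\Prob{M\ne v}\le\delta$. The estimates hold for any law of $z_0$.
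\end{IEEEproof}

The walk has a short description, but its paths are exponentially long.

\subsection{A mean--preserving approximation}

Given an integer $n\ge1$ and tolerances $\eps,\delta$, define
\[
\Lambda=12+\Big\lceil\log_2\frac n{\eps\delta}\Big\rceil,\qquad
\eta=\frac{\eps^2}{(8\Lambda)^4},\qquad h=\frac\Lambda\eta .
\]
Cut $(0,1)$ into consecutive \emph{buckets} $(u_{b-1},u_b]$, $b\in\mathbb Z$, with
\[
u_b-u_{b-1}=w_b=\frac{\eta}{2+\eta}(1+\eta)^{-|b|}.
\]
Let $\mu$ be a probability law on $\mathbb R$ with quantile function $\varphi(u)=\min\{x:\mu((-\infty,x])\ge u\}$, and put $t_b=\varphi(u_b)$. Let $\mu_b$ be the law of $\varphi$ at a uniform point of bucket $b$. Then $\mu=\sum_bw_b\mu_b$, and $\mu_b$ is carried by $[t_{b-1},t_b]$.

For $|b|\le h+2$, let $\tilde\mu_b$ be the law on $\{t_{b-1},t_b\}$ with the same mean as $\mu_b$. For the other $b$, let $\tilde\mu_b$ be the point mass at $t_0$. The \emph{re--sampled law} is $\tilde\mu=\sum_bw_b\tilde\mu_b$. Its number of atoms is at most
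\begin{equation}
m=2h+6=O\Big(\eps^{-2}\log^5\frac n{\eps\delta}\Big).
\label{eq:m}
\end{equation}
The numbers $u_b$ with $|b|\le h+3$ are rationals of $O(h\log(1/\eta))$ bits. So if $\mu$ is a rational measure, $\tilde\mu$ can be computed exactly in time polynomial in $m$ and the size of $\mu$. Its atoms are then atoms of $\mu$.

A set $A\subseteq\mathbb R^n$ is \emph{increasing} if $y\in A$ and $y'\ge y$ coordinatewise imply $y'\in A$. Let $\mathbf P_\mu(A)$ be the probability that the vector of partial sums of $n$ independent variables with law $\mu$ lies in $A$.

\begin{theorem}
\label{th:resample}
For every probability law $\mu$ on $\mathbb R$ and every increasing Borel set $A\subseteq\mathbb R^n$, the probabilities $\mathbf P_\mu(A)$ and $\mathbf P_{\tilde\mu}(A)$ are $(\eps,\delta)$--close. The same holds for the complement of $A$.
\end{theorem}

The proof is in Section~\ref{sec:proofres}. No moment or range assumption is needed, and one law $\tilde\mu$ serves for the crossing of every one--sided boundary.

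\begin{remark}
\label{rem:dominance}
Rounding upwards cannot achieve this. Let $c$ be uniform on $\{1,\dots,2H\}$ and let $NQ^s=H+1$, so that $d=1/2$. A stochastically larger law with $r$ atoms moves each value at least to the next atom. If $g_i$ values have the $i$th atom as their next one, the mean grows by at least $\sum_ig_i(g_i-1)/(4H)\ge H/r-1/2$. So every such law with $r\le H$ atoms violates~\eqref{eq:stable}.
\end{remark}

\section{A Polynomial--Time Bound}
\label{sec:bound}

Theorem~\ref{th:walk} approximates the maximum of any walk. Together with Lemma~\ref{lem:kill}, it gives the bound for reservations in Theorem~\ref{th:main}.

\subsection{A solution for generic walks}

\begin{theorem}
\label{th:walk}
Given a walk with rational weights, one can compute an explicit probability mass function that is $(\eps,\delta)$--close to the law of its maximum. The algorithm is deterministic. It runs in time polynomial in the bit length of the walk, $1/\eps$ and $\log(1/\delta)$.
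\end{theorem}

The basic operation is the \emph{halving} of a walk $(\alpha,F,\beta)$. It produces the triple $(\alpha',F',\beta')$ given by
\begin{equation}
\begin{aligned}
G&=F_++F_-F, &\qquad \beta'&=\beta+|F_-|\beta,\\
F'&=G_-+GG_+, & \alpha'&=\alpha+\alpha G_+ .
\end{aligned}
\label{eq:halve}
\end{equation}

To start the algorithm, apply Lemma~\ref{lem:norm} and compute the expected length $\E\ell=|\alpha|(I-|F|)^{-1}\mathbf 1-1$. Add a state $*$ with $\beta_*=1$ and no transitions in or out. This state is kept throughout. Let $q$ be the resulting number of states, and set
\begin{gather*}
\Theta=\lceil\E\ell\rceil+2,\quad R=\lceil\log_2(6\Theta/\delta)\rceil,\quad J=R(q^2+q),\\
\eps'=\eps/J,\qquad\delta'=\delta/(18J),\qquad n=\Theta/\delta'.
\end{gather*}
Let $m$ be the number~\eqref{eq:m} for the parameters $(n,\eps',\delta')$. Perform $R$ rounds of the following four operations.
\begin{enumerate}
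\item Halve the walk by~\eqref{eq:halve}.
\item Make it stochastic by Lemma~\ref{lem:norm}.
\item Write each nonzero entry of $\alpha$ and $F$ as its mass times a probability law. Re--sample that law with parameters $(n,\eps',\delta')$.
\item Round every weight in $\alpha$ and $F$ down to a multiple of $1/(qmn)$. Add the mass removed from row $z$ of $F$ to $\beta_z$, and the mass removed from $\alpha$ to $\alpha_*(0)$.
\end{enumerate}
The output is $\sum_z\alpha_z$, the law of the final offset.

\begin{remark}
Equation~\eqref{eq:halve} gives $I-F'=(I+F_-)(I-F)(I+G_+)$, so each round multiplies $I-F$ by two one--sided factors. The matrices keep order at most $q$ throughout. Their order does not depend on the number of clock ticks.
\end{remark}

\subsection{Proof of Theorem~\ref{th:resample}}
\label{sec:proofres}

We draw the steps of two walks from the same buckets, so that they differ by a centred noise. To absorb the noise, we occasionally move a step of the second walk two buckets up. These promotions are frequent enough to keep the second walk above the first at all times. Yet they barely change its law, because each bucket gains almost as much mass as it loses.

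We use only the following property of the pair of laws. They can be written as $\nu=\sum_bw_b\nu_b$ and $\nu'=\sum_bw_b\nu'_b$, where for $|b|\le h+2$ the laws $\nu_b,\nu'_b$ are carried by $[t_{b-1},t_b]$ and have equal means. This property is symmetric in $\nu,\nu'$. It is also preserved by the reflection $x\mapsto-x$, $b\mapsto-b$, which turns the complement of an increasing set into an increasing set. It therefore suffices to prove, for increasing $A$, that
\begin{equation}
\mathbf P_\nu(A)\le e^\eps\mathbf P_{\nu'}(A)+\delta .
\label{eq:oneway}
\end{equation}

\paragraph{The coupling}
Put $K=16\Lambda$ and
\[
f_j(b)=\min\big\{w_b,\sqrt{Kw_b/j}\big\}.
\]
This is nonincreasing in $j$. It changes by a factor of at most $1+\eta$ when $b$ changes by one. Independently for $j=1,\dots,n$, draw an index $I_j$ with law $(w_b)$ and \emph{promote} step $j$ with probability $f_j(I_j)/w_{I_j}$. Let $I'_j=I_j+2$ if the step is promoted, and $I'_j=I_j$ otherwise. Then draw $X_j$ from $\nu_{I_j}$ and $X'_j$ from $\nu'_{I'_j}$. The $X_j$ are i.i.d.\ with law $\nu$. Let $S$ and $S'$ be the vectors of partial sums of $(X_j)$ and $(X'_j)$.

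\paragraph{The second walk stays above the first}
We claim that
\begin{equation}
\Prob{S'\ge S}\ge1-2\delta/3 .
\label{eq:dom}
\end{equation}
Since $(1+\eta)^{1/\eta}\ge2$,
\begin{equation}
n\sum_{|b|>h}w_b\le n(1+\eta)^{-h}\le n2^{-\Lambda}\le\delta/3 .
\label{eq:tails}
\end{equation}
So $|I_j|\le h$ for all $j$, except with probability $\delta/3$.

For each $b$ with $|b|\le h$ and $\Delta_b=t_b-t_{b-1}>0$, define
\[
W_{i,b}=\begin{cases}
1 & I_i=b-1,\ i\text{ promoted},\\
(X'_i-X_i)/\Delta_b & I_i=b,\ i\text{ not promoted},\\
0&\text{otherwise}.
\end{cases}
\]
In the second case, $W_{i,b}$ lies in $[-1,1]$ and has conditional mean zero. A promotion from $b-1$ to $b+1$ gains at least $\Delta_b$. Hence, whenever $|I_i|\le h$,
\[
X'_i-X_i\ge\sum_b\Delta_bW_{i,b}.
\]
It remains to show that $\sum_{i\le j}W_{i,b}\ge0$ for all $j$ and $b$, except with probability $\delta/3$.

Fix $j$ and $b$. If $jw_b\le K$, every step $i\le j$ with $I_i=b$ is promoted, and the sum is nonnegative. Otherwise put $\lambda=\frac14\sqrt{K/(jw_b)}<\frac14$. For $i\le j$ we have
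\[
f_i(b-1)\ge\frac{f_j(b)}{1+\eta}=\frac{4\lambda w_b}{1+\eta}.
\]
We use $1-e^{-\lambda}\ge7\lambda/8$, $\eta\le1/6$, and $e^y\le1+y+y^2$ for $|y|\le1$. These give
\begin{align*}
\E\,e^{-\lambda W_{i,b}}&\le1-f_i(b-1)(1-e^{-\lambda})+w_b\lambda^2\\
&\le1-2w_b\lambda^2=1-2\Lambda/j .
\end{align*}
By independence and Markov's inequality, the sum is negative with probability at most $e^{-2\Lambda}$.

There are at most $3hn$ pairs $(j,b)$, and $h=2^{12}\Lambda^5\eps^{-2}$. Moreover $\Lambda^5\le2^8(e^2/4)^\Lambda$ for $\Lambda\ge13$, and $4^{-\Lambda}\le2^{-24}(\eps\delta/n)^2$. Therefore
\[
3hn\,e^{-2\Lambda}\le3\cdot2^{20}\,n\,\eps^{-2}4^{-\Lambda}\le\delta/3,
\]
which proves~\eqref{eq:dom}.

\paragraph{The promotions barely change the law}
We have $\Prob{I'_j=b}=w_b(1+r_j(b))$, where
\[
r_j(b)=\frac{f_j(b-2)-f_j(b)}{w_b}.
\]
Thus $\sum_bw_br_j(b)=0$ and $|r_j(b)|\le3\eta f_j(b)/w_b\le3\eta$. In particular, $w_br_j(b)^2\le9\eta^2\min\{w_b,K/j\}$. Use the bound $K/j$ for $|b|\le h$, and~\eqref{eq:tails} for the other $b$. This gives
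\begin{align*}
V&:=\sum_{j\le n}\sum_bw_br_j(b)^2\\
&\le9\eta^2\big((2h+1)K(1+\ln n)+1\big)\\
&\le27\eta^2hK\Lambda=432\,\eta\Lambda^3\le\frac{\eps^2}{9\Lambda}.
\end{align*}

Let $\mathcal L=\prod_j(1+r_j(I'_j))$. This is the density of the law of $(I'_j,X'_j)_{j\le n}$ with respect to its law without promotions, under which the $X'_j$ are i.i.d.\ with law $\nu'$. Put $\theta=2\Lambda/\eps$. Then $\theta+1\le3\Lambda/\eps$ and $3\eta(\theta+1)\le1$, so
\begin{align*}
\E\,\mathcal L^\theta&=\prod_j\sum_bw_b(1+r_j(b))^{\theta+1}\\
&\le\prod_j\sum_bw_be^{(\theta+1)r_j(b)}\le e^{(\theta+1)^2V}\le e^\Lambda .
\end{align*}
Hence $\Prob{\mathcal L>e^\eps}\le e^{\Lambda-\theta\eps}=e^{-\Lambda}\le\delta/3$. Since $A$ is increasing, \eqref{eq:dom} now gives
\begin{align*}
\mathbf P_\nu(A)&\le\Prob{S'\in A}+2\delta/3\\
&\le\Prob{S'\in A,\ \mathcal L\le e^\eps}+\delta\le e^\eps\mathbf P_{\nu'}(A)+\delta .
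\end{align*}
This is~\eqref{eq:oneway}, and Theorem~\ref{th:resample} is proved.

\subsection{Proof of Theorem~\ref{th:walk}}

We first show that halving is exact.

\begin{lemma}
\label{lem:halve}
The triple in~\eqref{eq:halve} is a walk. Its path can be coupled with that of $(\alpha,F,\beta)$ so that the maxima are equal and the lengths satisfy $\ell'\le\ell/2$.
\end{lemma}

\begin{IEEEproof}
Read the steps of a path from left to right. A positive step forms a block by itself. A nonpositive step forms a block with its successor, or is left over if it has none. Replace each block by one step equal to its sum, and drop the leftover.

Every sequence of such blocks, followed by at most one nonpositive step, is parsed back into itself. Summing over the paths with a given image therefore gives one factor of $G=F_++F_-F$ for each block, and the final factor $\beta+|F_-|\beta$. So the image is a path of the walk $(\alpha,G,\beta')$. Each deleted partial sum comes just after a nonpositive step, and is at most the preceding partial sum, which is kept. The maximum is unchanged.

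Now read the new path from right to left. A nonpositive step forms a block by itself. A positive step forms a block with its predecessor, or is added to the offset if it has none. Again replace each block by its sum. By the same argument, the image is a path of $(\alpha+\alpha G_+,\,G_-+GG_+,\,\beta')$. Each deleted partial sum comes just before a positive step, and is smaller than the following partial sum, which is kept.

Let the first pass produce $s_1$ single blocks and $d_1$ pairs, and the second $s_2$ single blocks and $d_2$ pairs. Then $s_1+2d_1\le\ell$ and $s_2+2d_2\le s_1+d_1$. Single blocks are positive in the first pass and nonpositive in the second, so $s_2\le d_1$. Hence
\[
2\ell'=s_2+(s_2+2d_2)\le s_1+2d_1\le\ell .
\]
\end{IEEEproof}

\begin{example}
Take offset $0$ and steps $2,-3,1,4,-1,-2,5,-6$. The first pass gives $2,-2,4,-3,5$. The second gives offset $2$ and steps $2,2$. All three paths have maximum $6$.
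\end{example}

We now follow one round of the algorithm. Operations 1 and 2 preserve the law of $M$ and divide $\E\ell$ by at least two. We check below that operations 3 and 4 do not increase $\E\ell$. So $\E\ell+2\le\Theta$ at all times.

\paragraph{Re--sampling}
Operation 3 changes neither $|\alpha|$, $|F|$ nor $\beta$. The law of $(\ell,z_0,\dots,z_\ell)$ is therefore unchanged. Replace the entries one at a time. For a given entry, condition on the state sequence and on all the $x_i$ drawn from other entries. The remaining $x_i$ are i.i.d., and there are at most $n$ of them if $\ell\le n$.

Each partial sum of the path is a constant plus a partial sum, possibly empty, of these variables. So $\{M>x\}$ is an increasing event of their partial sums, and Theorem~\ref{th:resample} applies to it and to its complement. Also, $\Prob{\ell>n}\le\Theta/n=\delta'$. After averaging, the maxima before and after the replacement are $(\eps',2\delta')$--close.

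\paragraph{Rounding}
The vector $\alpha$ and each row of $F$ contain at most $qm$ atoms, so each loses mass at most $1/n$ in operation 4. The rounded walk can be simulated by running the old one and rejecting each draw with the appropriate probability, which is at most $1/n$ given the past. The first rejected step ends the path. If the initial draw is rejected, the path is the trivial one at $*$. This never lengthens the path. The expected number of draws is $\E\ell+2\le\Theta$, so the two maxima are $(0,\delta')$--close.

\paragraph{Total error}
After $R$ rounds,
\[
\Prob{M\ne x_0}\le\E\ell\le2^{-R}\Theta\le\delta/6 .
\]
There have been at most $J$ replacements and $R\le J$ roundings. The first error parameters sum to at most $\eps$, and the second to at most $3J\delta'+\delta/6=\delta/3$. By~\eqref{eq:chain}, the output is $(\eps,\delta)$--close to the original maximum.

\paragraph{Running time}
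The initial value of $\E\ell$ comes from a linear system, so $\log\Theta$ is polynomial in the input length. Hence $R$, $J$, $\log n$ and $m$ are polynomial in the input length, $1/\eps$ and $\log(1/\delta)$. After each round, every entry has at most $m+1$ atoms, and all weights are multiples of $1/(qmn)$ in $[0,1]$. The largest absolute value of an atom grows by a factor of at most four per round. So one polynomial bounds the bit length of the walk after every round. A round consists of a fixed number of matrix products, one linear system and at most $q^2+q$ re--samplings, all in exact rational arithmetic. It takes polynomial time, and Theorem~\ref{th:walk} is proved.

\subsection{Computation of the bound}

\begin{theorem}
\label{th:main}
Consider the model of Section~\ref{sec:problem} under the stability condition~\eqref{eq:stable}. In deterministic time polynomial in $L$, $1/\eps$ and $\log(1/\delta)$, one can compute the law of a variable $\hat v$ that is $(\eps,\delta)$--close to $v$. Within the same time bound one can compute a rational $\hat\psi$ with
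\[
\psi\le\hat\psi\le(1+\eps)\psi+\delta .
\]
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:kill} with $\delta/6$, and then Theorem~\ref{th:walk} with $(\eps,\delta/6)$. The first claim follows from~\eqref{eq:chain}.

For the second, use the first with $(\eps/6,\delta/4)$. Let $a=\Prob{\hat v>\lfloor D/T^s\rfloor Q^s}$ and put
\begin{equation}
\hat\psi=(1+\eps/3)a+\delta/4 .
\label{eq:inflate}
\end{equation}
Since $e^{\eps/6}\le1+\eps/3$, we get $\hat\psi\ge\psi$ and
\[
\hat\psi\le(1+\eps/3)^2\psi+(2+\eps/3)\delta/4\le(1+\eps)\psi+\delta .
\]
\end{IEEEproof}

\begin{corollary}
\label{cor:test}
Under the same assumptions, let $p\in(0,1)$ be a rational given with the input. There is a test, running in time polynomial in $L$ and $1/\eps$, that rejects whenever $\psi>p$ and accepts whenever $\psi\le(1-\eps)p$.
\end{corollary}

\begin{IEEEproof}
Take $1/\delta=\lceil1/(\eps^2p)\rceil$ and accept if $\hat\psi\le p$. If $\psi\le(1-\eps)p$, then $\hat\psi\le(1-\eps^2)p+\eps^2p=p$.
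\end{IEEEproof}

\begin{remark}
If $\psi>0$, one can halve $\delta$ until $\delta\le\eps\hat\psi$. Then $\psi\le\hat\psi\le\psi(1+\eps)/(1-\eps)$, so the error is purely relative. The time is polynomial in $L$, $1/\eps$ and $\log(1/\psi)$. About $\log_2(1/\psi)$ bits are needed just to write such an answer as a fraction.
\end{remark}

\section{Hardness of the Exact Test}
\label{sec:limits}

\subsection{Independent computation times}

The gap in Corollary~\ref{cor:test} cannot be closed under standard assumptions.

\begin{theorem}
\label{th:hard}
Deciding whether $\psi\le p$ is \#P--hard under polynomial--time Turing reductions. This holds for stable systems with i.i.d.\ computation times and $D=T=T^s$. Moreover, \eqref{eq:goal} cannot be achieved in time polynomial in $L$, $\log(1/\eps)$ and $\log(1/\delta)$, unless every \#P function is computable in polynomial time.
\end{theorem}

\begin{IEEEproof}
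Counting the perfect matchings of a bipartite graph is \#P--hard~\cite{valiant}. Take a graph with $r\ge2$ vertices on each side, numbered $0,\dots,2r-1$, with $k\ge1$ edges and $\Pi$ perfect matchings. Put $H=r^2+1$, and give the edge $e=\{u,u'\}$ the value
\[
a_e=(r+1)\Big(r(H^u+H^{u'})-\sum_{l<2r}H^l\Big).
\]
These values are distinct. A sequence of $j$ edges, $1\le j\le r$, has sum $(r+1)\sum_l(r\deg(l)-j)H^l$, where $\deg(l)$ counts its edges at vertex $l$. The coefficients are smaller than $H$ in absolute value. So the sum is zero exactly when $j=r$ and the edges form a perfect matching.

Let $A=1+\max_e|a_e|$, $C=(r+1)A$ and $\xi=1/(16(4k)^{r+1})$. Let $X$ equal each $a_e$ with probability $\xi$, and $-C-1$ otherwise. The task has computation time $X+C+2$ and $D=T=T^s=C+2$. Consider the budgets $C+2$ and $C+1$. Both are stable, since $\E\{X+1\}\le k\xi A-(1-k\xi)C<0$. If $S_j$ are the partial sums of independent copies of $X$, their miss probabilities are
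\[
\psi_0=\Prob{\exists j:S_j>0},\qquad\psi_1=\Prob{\exists j:S_j+j>0}.
\]

If exactly $i$ of the first $j$ steps are edges, then $S_j+j\le A(i-(r+1)(j-i))$. So $S_j+j>0$ requires either $i=j\le r$, or $i>r$ and $j\le2i$. Let $\mathcal B$ be the event that, for some $i>r$, at least $i$ of the first $2i$ steps are edges. Then
\[
\Prob{\mathcal B}\le\sum_{i>r}(4k\xi)^i\le2(4k\xi)^{r+1}=\xi^r/8 .
\]

Outside $\mathcal B$, either crossing can occur only at a time $j\le r$ up to which all steps are edges. At such a time $S_j$ is a multiple of $r+1$, so $S_j+j>0$ means $S_j\ge0$. Hence, outside $\mathcal B$, the second crossing occurs without the first exactly when the first $r$ steps form a perfect matching and $S_1,\dots,S_{r-1}<0$.

For any ordering of a perfect matching, $S_0,\dots,S_{r-1}$ are distinct. As in the classical cycle lemma, exactly one of its $r$ rotations has $S_1,\dots,S_{r-1}<0$, namely the one that starts after the largest partial sum. Therefore
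\[
\big|\psi_1-\psi_0-(r-1)!\,\Pi\,\xi^r\big|\le\xi^r/8 .
\]
Approximations of $\psi_0$ and $\psi_1$ within $\xi^r/8$ thus determine $\Pi$. This accuracy takes polynomially many bits. It can be reached by bisection on $p$ with the exact test, or from~\eqref{eq:goal} with $\eps=\delta=\xi^r/16$.
\end{IEEEproof}

\subsection{Discussion}

In~\cite{source}, $1-\psi$ is written as a product over the stable eigenvalues of a companion matrix. Theorem~\ref{th:hard} shows that evaluating this probability to polynomially many bits is \#P--hard when times are written in binary. An efficient analysis must therefore approximate, and Theorem~\ref{th:main} shows that the loss can be any prescribed factor $1+\eps$.

The granularity $\Delta$ of~\cite{source} makes each intermediate distribution pessimistic. Our intermediate distributions need not be pessimistic. Safety comes from the two--sided error bound and from the single correction~\eqref{eq:inflate} at the end. We have not optimised the constants or the exponent in~\eqref{eq:m}. With the present values, we do not claim that the algorithm outperforms cyclic reduction on instances of practical size.

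\section{Quality Optimisation and Other Applications}
\label{sec:appl}

\subsection{Selection of the budgets}

Fix the server periods, and call an integer budget \emph{admissible} if $Q^s\le T^s$ and~\eqref{eq:stable} holds.

\begin{corollary}
Consider tasks as in Section~\ref{sec:problem}, with rational targets $p_i\in(0,1)$. Suppose that some admissible budgets satisfy~\eqref{eq:band} and give $\psi_i\le(1-\eps)p_i$ for all $i$. Then, in time polynomial in the input length and $1/\eps$, one can find admissible budgets that are no larger and give $\psi_i\le p_i$ for all $i$.
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:lindley}, $\psi_i$ is nonincreasing in the budget. So the test of Corollary~\ref{cor:test} accepts every budget between the assumed one and $T_i^s$. Bisection finds an accepted budget whose predecessor is rejected or not admissible. This budget is safe and does not exceed the assumed one.
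\end{IEEEproof}

When quality decreases with the miss probability, a required quality level translates into targets $p_i$. The corollary thus supplies, up to the factor $1-\eps$, the feasibility test for the max--min optimisation of~\cite{source}.

\subsection{Fixed priority task sets}

Consider periodic tasks with distinct fixed priorities, scheduled preemptively on one processor, as in~\cite{diaz02}. Offsets are smaller than periods. Computation times are independent, with a law for each task given as in Section~\ref{sec:problem}, and the mean utilisation is below one. The jobs of a task run in order and are never aborted.

\begin{corollary}
Let $\psi$ be the limiting miss probability of the job in a given position of the hyperperiod. Then~\eqref{eq:goal} can be achieved in time polynomial in the input length, $1/\eps$, $\log(1/\delta)$ and the number of releases in a window as long as the hyperperiod plus the job's relative deadline $D$.
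\end{corollary}

\begin{IEEEproof}
List the releases of equal or higher priority in one hyperperiod in chronological order, breaking ties by decreasing priority. Use them as the modes of a cyclic chain, with $B_z$ the time to the next release. Then~\eqref{eq:lindley} gives the work pending just after each release, and~\eqref{eq:stable} holds. Lemma~\ref{lem:kill} applies to its limit $v$ at the mode of the given job.

Measure time from the release of this job. Let $0<s_1\le\dots\le s_r<D$ be the later releases of higher priority, with computation times $c'_i$, and put $s_{r+1}=D$. The job meets its deadline exactly when $v+\sum_{i\le j}c'_i\le s_{j+1}$ for some $0\le j\le r$. Thus $\psi=\Prob{v>M'}$, where $M'$ is the maximum of the walk with offset $s_1$ and steps $s_{j+1}-s_j-c'_j$. This walk has $r+1$ states and is independent of $v$.

Approximate both laws by Theorem~\ref{th:walk}, with the tolerances divided by a suitable constant. Replacing first $v$ and then $M'$ gives close values of $\Prob{v>M'}$, by averaging. Conclude by~\eqref{eq:chain} and~\eqref{eq:inflate}.
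\end{IEEEproof}

\subsection{Ruin probabilities}

For a single threshold, irreducibility and stability can both be dropped. This gives a counterpart of~\cite{sey} for level crossing with binary counter updates, with time polynomial in $1/\eps$.

\begin{corollary}
Take any finite Markov chain with rational probabilities, an initial state, integer labels on its transitions and an integer $x\ge0$, all written in binary. Let $\psi$ be the probability that the sum of the labels ever exceeds $x$. Then~\eqref{eq:goal} can be achieved in deterministic time polynomial in the input length, $1/\eps$ and $\log(1/\delta)$.
\end{corollary}

\begin{IEEEproof}
Call a positive number \emph{moderate} if its logarithm is at most a fixed polynomial in the input length and $\log(1/\delta)$. Let $\tau$ be the first time at which the sum $S_j$ exceeds $x$. It suffices to find a moderate $n_0$ with $\Prob{n_0<\tau<\infty}\le\delta$. Indeed, stopping before each step with probability $\delta/n_0$ then changes $\psi$ by at most $2\delta$. Theorem~\ref{th:walk} and~\eqref{eq:inflate} finish the proof, after rescaling the tolerances.

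Finite expected hitting times solve linear systems and are moderate. So the chain enters a closed irreducible class within a moderate time, except with probability $\delta/2$. We may therefore start in such a class, with a moderate threshold $x\ge0$ and a remaining error of $\delta/2$. Let the class have $q$ states and mean label $-d$, and define $Y$ and $\Gamma$ as in Lemma~\ref{lem:kill}.

If $d\ne0$, then $1/|d|$ is moderate. For $d>0$, the proof of Lemma~\ref{lem:kill} gives $n_0$. For $d<0$, Azuma's inequality gives a moderate $n_0$ with $\Prob{S_{n_0}\le x}\le\delta/2$.

If $d=0$ and all increments of $Y$ vanish, then $S_j=g(z_0)-g(z_j)$. The supremum is attained once every state has been visited. This takes a moderate expected time, and Markov's inequality gives $n_0$.

Otherwise $d=0$ and some transition changes $Y$. It can be taken within $q$ steps from every state, so $\E\{(Y_{j+q}-Y_j)^2\mid z_j\}\ge\gamma$ with $1/\gamma$ moderate. Put $A_1=x+\Gamma$ and $A_2=4(A_1+q\Gamma)/\delta$. Observe $Y$ every $q$ steps until it leaves $[-A_2,A_1]$. By optional stopping, the expected number of observations is at most $(A_2+q\Gamma)^2/\gamma$, and the probability of leaving downwards is at most $\delta/4$. Leaving upwards forces $S_j>x$. Markov's inequality again gives $n_0$.
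\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:concl}

For a stable reservation with finite hidden Markov computation times, the miss probability of the standard model can be bounded safely, within a factor $1+\eps$ and an additive $\delta$, in time polynomial in the input length, $1/\eps$ and $\log(1/\delta)$. The exact test is \#P--hard already for i.i.d.\ times. The algorithm alternates an exact halving of the history with a re--sampling that preserves local means.

\noindent{\bf Future work} The smallest number of atoms that suffices in Theorem~\ref{th:resample} is not known, and a much smaller bound would be needed for a practical certified solver. Models that dismiss late jobs are also open. They introduce a second barrier, while halving preserves only the maximum of a path.

\begin{thebibliography}{99}
\bibitem{source} L.~Palopoli, D.~Fontanelli, L.~Abeni and B.~Villalba Fr\'ias, ``An analytical solution for probabilistic guarantees of reservation based soft real-time systems,'' arXiv:1604.08004, 2016.
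\bibitem{cbs} L.~Abeni and G.~Buttazzo, ``Integrating multimedia applications in hard real-time systems,'' in \emph{Proc.\ RTSS}, 1998.
\bibitem{abeni01} L.~Abeni and G.~Buttazzo, ``Stochastic analysis of a reservation based system,'' in \emph{Proc.\ IPDPS}, 2001.
\bibitem{diaz02} J.~L. D\'iaz et al., ``Stochastic analysis of periodic real-time systems,'' in \emph{Proc.\ RTSS}, 2002.
\bibitem{frias17} B.~Villalba Fr\'ias, L.~Palopoli, L.~Abeni and D.~Fontanelli, ``Probabilistic real-time guarantees: There is life beyond the i.i.d.\ assumption,'' in \emph{Proc.\ RTAS}, 2017.
\bibitem{chen24} J.-J. Chen, M.~G\"unzel, P.~Bella, G.~von der Br\"uggen and K.-H. Chen, ``Dawn of the dead(line misses): Impact of job dismiss on the deadline miss rate,'' arXiv:2401.15503, 2024.
\bibitem{friebe24} A.~Friebe, F.~Markovi\'c, A.~V. Papadopoulos and T.~Nolte, ``Efficiently bounding deadline miss probabilities of Markov chain real-time tasks,'' \emph{Real-Time Systems}, 2024.
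\bibitem{zagalo} K.~Zagalo, Y.~Abdedda\"im, A.~Bar-Hen and L.~Cucu-Grosjean, ``Response time stochastic analysis for fixed-priority stable real-time systems,'' arXiv:2609.21760.
\bibitem{kugler} J.~Kugler and V.~Wachtel, ``Upper bounds for the maximum of a random walk with negative drift,'' arXiv:1107.5400, 2011.
\bibitem{refaat} K.~S. Refaat and P.-E. Hladik, ``Efficient stochastic analysis of real-time systems via random sampling,'' in \emph{Proc.\ ECRTS}, 2010.
\bibitem{maxim} D.~Maxim et al., ``Re-sampling for statistical timing analysis of real-time systems,'' in \emph{Proc.\ RTNS}, 2012.
\bibitem{markovic} F.~Markovi\'c, A.~V. Papadopoulos and T.~Nolte, ``On the convolution efficiency for probabilistic analysis of real-time systems,'' in \emph{Proc.\ ECRTS}, 2021.
\bibitem{diaz04} J.~L. D\'iaz et al., ``Pessimism in the stochastic analysis of real-time systems: Concept and applications,'' in \emph{Proc.\ RTSS}, 2004.
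\bibitem{gerber} H.~U. Gerber, ``On the numerical evaluation of the distribution of aggregate claims and its stop-loss premiums,'' \emph{Insurance: Mathematics and Economics}, vol.~1, 1982.
\bibitem{pages} G.~Pag\`es and B.~Wilbertz, ``Dual quantization for random walks with application to credit derivatives,'' arXiv:0910.5655, 2009.
\bibitem{bini} D.~A. Bini, G.~Latouche and B.~Meini, \emph{Numerical Methods for Structured Markov Chains}. Oxford University Press, 2005.
\bibitem{latouche} G.~Latouche and V.~Ramaswami, ``A logarithmic reduction algorithm for quasi-birth-death processes,'' \emph{J.\ Appl.\ Probab.}, vol.~30, 1993.
\bibitem{sinai} P.~Le Doussal, C.~Monthus and D.~S. Fisher, ``Random walkers in one-dimensional random environments: Exact renormalization group analysis,'' \emph{Phys.\ Rev.\ E}, vol.~59, 1999.
\bibitem{sey} A.~Stewart, K.~Etessami and M.~Yannakakis, ``Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata,'' arXiv:1302.3741, 2013.
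\bibitem{lishi} J.~Li and T.~Shi, ``A fully polynomial-time approximation scheme for approximating a sum of random variables,'' arXiv:1303.6071, 2013.
\bibitem{gopalan} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda, ``An FPTAS for \#knapsack and related counting problems,'' in \emph{Proc.\ FOCS}, 2011.
\bibitem{haase} C.~Haase and S.~Kiefer, ``The odds of staying on budget,'' arXiv:1409.8228, 2014.
\bibitem{dwork} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' in \emph{Proc.\ EUROCRYPT}, 2006.
\bibitem{loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc.\ Cambridge Philos.\ Soc.}, vol.~58, 1962.
\bibitem{bkk} T.~Br\'azdil, S.~Kiefer and A.~Ku\v{c}era, ``Efficient analysis of probabilistic programs with an unbounded counter,'' arXiv:1102.2529, 2011.
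\bibitem{valiant} L.~G. Valiant, ``The complexity of computing the permanent,'' \emph{Theoret.\ Comput.\ Sci.}, vol.~8, 1979.
\end{thebibliography}

\end{document}
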